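\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\CC{\mathcal{C}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A sharp threshold for adaptive biasing\\ along many reaction coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized adaptive biasing force method replaces one bias of $m$ variables by $m$ biases of one variable, so that its storage is linear in $m$. We study whether its relaxation time also stays under control as $m$ grows. For a mean-field coupling we find the exact threshold. Below it, the nonlinear dynamics converges at a rate independent of $m$ and of the one-body barriers. Above it, relaxation takes a time exponential in $m$, even in cases where the unbiased dynamics has a rate independent of $m$. Every other additive bias that flattens the histograms is then exponentially slow as well. At low temperature, flatness forces the coexistence of phases, which are given by a rate--distortion problem. For cosine couplings, the threshold for an $m$-independent rate is $\beta\|J\|=2$ for all positive semi-definite coupling matrices $J$ with small entries and bounded row sums.
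\end{abstract}

\section{Introduction}

A Boltzmann--Gibbs measure $\mu\propto e^{-\beta V}$ with several modes is hard to sample, because Langevin dynamics rarely moves from one mode to another. The adaptive biasing force (ABF) method \cite{DP,HC,LRS} removes the barriers along chosen reaction coordinates by learning the associated free energy and subtracting it from $V$. This bias depends on all the reaction coordinates jointly, and it becomes impractical as soon as there are more than a few of them.

Chipot and Leli\`evre \cite{CL} proposed to use a sum of one-dimensional biases instead. Let $\T=\R/\mathbb Z$, let $V:\T^m\to\R$ be smooth, and take $x_1,\dots,x_m$ as reaction coordinates. Their generalized ABF dynamics is
\begin{equation}\label{eq:gabf0}
dX_t=-\nabla\Big(V-\sum_{i=1}^m A^i_t(x_i)\Big)(X_t)\,dt+\sqrt{2\beta^{-1}}\,dB_t,\qquad (A^i_t)'(z)=\E\big[\partial_iV(X_t)\,\big|\,X^i_t=z\big].
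\end{equation}
They proved exponential convergence for $m=2$ under a weak-coupling condition. The method was designed for large $m$, however. Its storage is linear in $m$, and they expected it to be efficient when the coordinates are loosely coupled. They also reported a simulation in which the biases appeared to work against each other. The aim of this work is to determine when the method scales to many coordinates, and what happens when it does not.

Write $\beta V(x)=\sum_i u_i(x_i)+W(x)$. The one-body terms $u_i$ cancel in \eqref{eq:gabf0}, however high their barriers are. With time measured in units of $\beta$, the dynamics reads
\begin{equation}\label{eq:gabf}
dX^i_t=\big(-\partial_iW(X_t)+b_i(t,X^i_t)\big)dt+\sqrt2\,dB^i_t,\qquad b_i(t,z)=\E\big[\partial_iW(X_t)\,\big|\,X^i_t=z\big].
\end{equation}
We call a density on $\T^m$ \emph{flat} if its $m$ one-dimensional marginals are uniform. An \emph{additively biased measure} is a probability measure of the form
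\[
\nu^a\propto\exp\Big(-W(x)+\sum_i a_i(x_i)\Big),\qquad a_i\in C(\T).
\]
Our main model is
\begin{equation}\label{eq:W}
W=-\tfrac\beta2\,\Phi\cdot J\Phi,\qquad \Phi(x)=(\varphi(x_1),\dots,\varphi(x_m)),
\end{equation}
where $J$ is a symmetric matrix and $\varphi$ is smooth and non-constant. Up to a change of the $u_i$, we may assume that $\int_\T\varphi=0$ and that $J$ is positive semi-definite. The \emph{mean-field} case is $J_{ij}=1/m$, that is,
\begin{equation}\label{eq:W0}
W=W_0:=-\frac{mM^2}{2\beta},\qquad M(x)=\frac\beta m\sum_i\varphi(x_i).
\end{equation}
With $\Lambda(h)=\ln\int_\T e^{h\varphi}$, three constants govern the results:
\[
\sigma^2=\Lambda''(0)\ \le\ K=\sup_{h\ne0}\frac{\Lambda'(h)}h\ \le\ \bar K=\sup_h\Lambda''(h).
\]

In the mean-field case the threshold is exactly $\beta K=1$.
\begin{itemize}
\item If $\beta K<1$, then \eqref{eq:gabf} converges at a rate independent of $m$ (Theorem~\ref{th:fast}).
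\item If $\beta K>1$, then \eqref{eq:gabf} needs a time $e^{cm}$ to converge from some initial laws. Moreover \emph{every} additively biased measure with nearly uniform marginals has spectral gap at most $e^{-cm}$ (Theorem~\ref{th:slow}).
\end{itemize}
Each pair of coordinates is coupled here with strength $1/m$, so loose pairwise coupling is not enough. The slowdown survives extensive perturbations of $W$, and it occurs on graphs of bounded degree. It can be created by the bias itself (Proposition~\ref{prop:nobias}). Beyond mean field, we obtain an $m$-independent rate for every $J$ with bounded row sums and $\beta\|J\|\bar K<1$. We also prove a converse for arbitrary pair interactions (Theorem~\ref{th:pair}). The two conditions match when $\sigma^2=\bar K$ and the entries of $J$ are small, for instance when $\varphi(z)=\cos2\pi z$.

Let us place these results with respect to earlier work. The dynamics \eqref{eq:gabf} is a multi-marginal case of the projected Langevin dynamics of Conforti, Lacker and Pal \cite{CLP}. They identified its limit as an entropic optimal transport plan, introduced the projected logarithmic Sobolev inequality, and proved it for two marginals at high temperature. Feng, Sauldubois and Zhang \cite{FSZ} obtained exponential convergence for two marginals on tori, at any temperature and from any initial law. These works do not study the dependence on the number of marginals. The sensitivity of one-dimensional biases to correlations is discussed heuristically in \cite{GB,ELM}.

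For Gibbs measures in a \emph{given} external field, Bauerschmidt and Bodineau \cite{BB} proved uniform logarithmic Sobolev inequalities by means of an auxiliary Gaussian variable, and the mean-field theory is developed in \cite{BBD,DGPS}. We borrow their decomposition. The additional difficulty is that our field is unknown: it depends on the site and on the current law, and it need not be a periodic gradient. The main new step is to compare it with a second field, which is a concave function of $\varphi$. A convex-order argument then shows that the nonlinear dynamics has no trap below the threshold. Other borrowed ideas are credited where they are used.

Section~\ref{sec:fast} contains the convergence result, and Section~\ref{sec:slow} the obstructions. Section~\ref{sec:disc} discusses their scope. Section~\ref{sec:ill} works out the case of coupled torsion angles.

\section{A convergence result}\label{sec:fast}

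We write $H(\psi|\nu)=\int\psi\ln(\psi/\nu)$ and $I(\psi|\nu)=\int\psi\,|\nabla\ln(\psi/\nu)|^2$. A measure $\nu$ satisfies LSI$(\lambda)$ if $H(\cdot|\nu)\le I(\cdot|\nu)/(2\lambda)$. This implies $\gap(\nu)\ge\lambda$, where $\gap(\nu)=\inf_F\int|\nabla F|^2d\nu/\Var_\nu F$.

We use the following classical facts \cite{BGL}. The uniform measure on $\T$ satisfies LSI$(4\pi^2)$. The inequality tensorizes and passes to Lipschitz images. It holds with constant $\lambda$ for $e^{-u}$ if $\nabla^2u\ge\lambda$ (Bakry--\'Emery). Multiplying a measure by $e^{g}$ changes its LSI constant and its gap by a factor at most $e^{\osc g}$ (Holley--Stroock). Finally, $\|\psi-\nu\|_1^2\le2H(\psi|\nu)$ (Pinsker).

Throughout, $L=\|\varphi\|_\infty$, $\Gamma=\max_i\|\partial_iW\|_\infty$, and $\psi^i$ is the $i$-th marginal of $\psi$. The letters $C$ and $c$ denote positive constants that do not depend on $m$.

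\subsection{Diffusive behavior}

For a smooth positive density $\psi$, set $b_i=\E_\psi[\partial_iW|x_i]$ and
\[
s_i=\partial_i\ln\psi+\partial_iW-b_i(x_i),\qquad S(\psi)=\int|s|^2\psi,\qquad E(\psi)=\sum_i\|\psi^i-1\|_1 .
\]
The Fokker--Planck equation of \eqref{eq:gabf} is $\partial_t\psi=\dv(\psi s)$. The diffusive behavior of its marginals was observed in \cite{CL}.

\begin{proposition}
For each smooth positive density $\psi_0$, this equation has a unique global smooth positive solution. Its marginals solve $\partial_t\psi^i=\partial_{zz}\psi^i$. In particular, flatness is preserved.
\end{proposition}

\begin{proof}
Integrating out the other variables shows that the marginals of any solution solve the heat equation. Conversely, let $n_i>0$ be the heat flow of $\psi_0^i$, and define $b_i$ with $n_i$ in place of $\psi^i$ in the denominator of the conditional expectation. Then $b$ is linear in $\psi$, and Duhamel's formula gives a unique local smooth solution, which is positive. The difference $v=\psi^i-n_i$ solves $\partial_tv=v''-(b_iv)'$ with $v(0)=0$, so it vanishes. Hence $|b_i|\le\Gamma$, and the solution is global.
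\end{proof}

\subsection{Stationary state}

Since $W$ is bounded, there are bounded functions $a_i^\infty$, unique up to constants, such that $\psi_\infty=\nu^{a^\infty}$ is flat \cite{CaL}. The flatness equations show that these functions are smooth and that $(a^\infty_i)'=\E_{\psi_\infty}[\partial_iW|x_i]$. Thus $\psi_\infty$ is stationary, and $|(a_i^\infty)'|\le\Gamma$.

For any $a$, the function $\ln(\nu^a/\psi_\infty)$ is additive and has non-positive mean under $\psi_\infty$. This gives a form of Csisz\'ar's Pythagorean inequality \cite{Cs}:
\begin{equation}\label{eq:pyth}
H(\psi|\psi_\infty)\le H(\psi|\nu^a)+\sum_i\int_\T(a_i-a_i^\infty)(\psi^i-1).
\end{equation}
Moreover, $\partial_i\ln(\psi/\psi_\infty)=s_i+b_i-(a_i^\infty)'$ and $\E_\psi[s_i|x_i]=(\ln\psi^i)'$. Along the dynamics we therefore have
\begin{equation}\label{eq:diss}
\frac d{dt}H(\psi_t|\psi_\infty)=-S(\psi_t)-\sum_i\int_\T\big(b_i-(a_i^\infty)'\big)\,\partial_z\psi_t^i .
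\end{equation}

\subsection{Convergence}

\begin{theorem}\label{th:fast}
Let $W$ be given by \eqref{eq:W}, with $J$ positive semi-definite and $\max_i\sum_j|J_{ij}|\le D$. Let $\kappa\in(0,1)$, and assume one of the following:
\begin{itemize}
\item[(i)] $\beta\|J\|\bar K\le1-\kappa$;
\item[(ii)] $W=W_0$ and $\beta K\le1-\kappa$.
\end{itemize}
There are $C,\lambda>0$, depending only on $(\varphi,\beta,D,\kappa)$, such that for all $m$, all smooth positive $\psi_0$ and all $t\ge1$,
\[
H(\psi_t|\psi_\infty)+\max_i\|b_i(t,\cdot)-(a_i^\infty)'\|_1^2\le Cm\,e^{-\lambda t}.
\]
If $\psi_0$ is flat, then $H(\psi_t|\psi_\infty)\le e^{-\lambda t}H(\psi_0|\psi_\infty)$ for all $t\ge0$. Moreover, $\psi_\infty$ satisfies LSI$(\lambda)$.
\end{theorem}

The biases are thus learned in time $O(\ln m)$, and the resulting sampler has a relaxation time of order one, whatever the barriers $u_i$.

The proof uses three lemmas. For $a\in C(\T)$ and $h\in\R$, set
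\[
\Lambda_a(h)=\ln\int_\T e^{a+h\varphi},\qquad \rho^a_h=e^{a+h\varphi-\Lambda_a(h)} .
\]
The first lemma is the source of the sharp constants.

\begin{lemma}\label{lem:flat}
Let $h$ be a real random variable with $\E e^{4L|h|}<\infty$. There is $a\in C(\T)$ such that $\int e^a=1$ and $\E\rho^a_h\equiv1$. Any such $a$ satisfies
\[
\|a\|_\infty\le\ln\E e^{2L|h|},\qquad \sup_\R\Lambda_a''\le\bar K,\qquad \E\,\Lambda_a'(h)^2\le K^2\,\E h^2 .
\]
\end{lemma}

\begin{proof}
For a continuous probability density $e^a$, let $p=\E e^{h\varphi-\Lambda_a(h)}$. Since $|\Lambda_a(h)|\le L|h|$, we have $|\ln p|\le\ln\E e^{2L|h|}$, and $p'$ is bounded independently of $a$. By Schauder's theorem, the map $e^a\mapsto p^{-1}/\int p^{-1}$ has a fixed point. As $\int e^ap=1$, this fixed point satisfies $e^ap=1$, which is the required equation.

For any solution we have $a=-\ln p$. This gives the first bound. It also shows that $a$ is a concave function of $\varphi$, because $\ln p$ is a log-Laplace transform evaluated at $\varphi$.

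Let now $\rho=e^{g(\varphi)}$ be any probability density with $g$ concave. Choose $k$ such that $\Lambda'(k)=\int\varphi\rho$, and put $\rho_k=\rho^0_k$. We claim that
\begin{equation}\label{eq:cx}
\int U(\varphi)\rho\le\int U(\varphi)\rho_k\qquad\text{for all smooth convex }U .
\end{equation}
This is the cut criterion of \cite{KN}. Indeed, $\ln(\rho/\rho_k)$ is concave in $\varphi$, so $\rho\ge\rho_k$ exactly when $\varphi$ lies in some interval $[t_1,t_2]$. Let $\ell$ be the affine function that agrees with $U$ at $t_1$ and $t_2$, or the tangent if $t_1=t_2$. Then $(U-\ell)(\varphi)(\rho-\rho_k)\le0$ everywhere, and $\int\ell(\varphi)(\rho-\rho_k)=0$. This proves \eqref{eq:cx}.

Taking $U(t)=t^2$ gives $\Var_\rho\varphi\le\Lambda''(k)\le\bar K$. This applies to every $\rho^a_{h}$ and yields the second bound.

Next, $1/\rho_k$ is convex in $\varphi$, so $\int\ln(\rho/\rho_k)\le\int(\rho-\rho_k)/\rho_k\le0$. Hence $-\int\ln\rho\ge\Lambda(k)$. We also have $\int\rho\ln\rho\ge\int\rho\ln\rho_k=k\Lambda'(k)-\Lambda(k)$. Adding the two inequalities,
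\[
\int(\rho-1)\ln\rho\ \ge\ k\Lambda'(k)\ \ge\ \frac1K\Big(\int\varphi\rho\Big)^2 .
\]
For $\rho=\rho_h^a$, the left-hand side equals $\int(\rho^a_h-1)a+h\Lambda_a'(h)$. The first term has zero expectation. Thus $\E\Lambda_a'(h)^2\le K\,\E[h\Lambda_a'(h)]$, and the Cauchy--Schwarz inequality gives the third bound.
\end{proof}

We next introduce the auxiliary variable of \cite{BB}. Choose a matrix $Q$ with $m$ columns such that $Q^TQ=\beta J$. Given $X\sim\psi$ and an independent standard Gaussian vector $\mathcal N$, set
\[
Y=Q\Phi(X)+\mathcal N,\qquad (h_1,\dots,h_m)=Q^TY .
\]
Given $X$, the variable $h_i$ is Gaussian with mean at most $\beta DL$ in absolute value and variance at most $\beta D$. In particular,
\begin{equation}\label{eq:mom}
\E[e^{4L|h_i|}\,|\,X]\le C .
\end{equation}
In the mean-field case we take $Q=\sqrt{\beta/m}\,(1,\dots,1)$. Then $Y$ is scalar, and every $h_i$ equals $h=\sqrt{\beta/m}\,Y=M+\sqrt{\beta/m}\,\mathcal N$.

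Let $w$ be the law of $Y$, and let $\psi(\cdot|y)$ be the law of $X$ given $Y=y$. When $\psi=\nu^a$, expanding the square shows that these laws are
\[
w^a\propto\exp\Big(-\frac{|y|^2}2+\sum_i\Lambda_{a_i}(h_i)\Big)\qquad\text{and}\qquad\bigotimes_i\rho^{a_i}_{h_i}.
\]
The chain rule for the entropy therefore gives
\begin{equation}\label{eq:chain}
H(\psi|\nu^a)=H(w|w^a)+\CC(a),\qquad \CC(a):=\E\,H\Big(\psi(\cdot|Y)\,\Big|\,\bigotimes_i\rho^{a_i}_{h_i}\Big).
\end{equation}

\begin{lemma}\label{lem:two}
Let $e_i=\E[\varphi(X^i)|Y]-\Lambda_{a_i}'(h_i)$. Then $\E|e|^2\le2L^2\CC(a)$. If $w^a$ satisfies LSI$(\lambda')$, then
\[
H(\psi|\nu^a)\le\big(1+\beta L^2\|J\|/\lambda'\big)\,\CC(a).
\]
If the $a_i$ are smooth, then $\CC(a)\le Ce^{\max_i\osc a_i}\,I(\psi|\nu^a)$.
\end{lemma}

\begin{proof}
The entropy relative to a product measure dominates the sum of the entropies of the marginals. Together with Pinsker's inequality, this gives the first claim. The second follows from \eqref{eq:chain} and the identity $\nabla\ln(w/w^a)=Qe$.

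For the third, a direct computation gives
\begin{equation}\label{eq:score}
\partial_{x_i}\ln\frac{\psi(x|y)}{\prod_j\rho^{a_j}_{h_j}(x_j)}=\partial_i\ln\frac{\psi}{\nu^a}(x),
\end{equation}
which does not depend on $y$. The factor $\rho^{a_i}_{h_i}$ satisfies an LSI with constant $4\pi^2e^{-\osc a_i-2L|h_i|}$. We tensorize, keeping one constant for each coordinate, then average over $Y$ and use \eqref{eq:mom}.
\end{proof}

\begin{lemma}\label{lem:1d}
Let $W=W_0$ and $a_i=a$ for all $i$. Suppose that $F(h)=h-\beta\Lambda_a'(h)$ has a zero $h_0$ such that $F(h)/(h-h_0)\ge\kappa'>0$ for all $h\neq h_0$. Then $w^a$ satisfies an LSI with a constant depending only on $\kappa'$.
\end{lemma}

\begin{proof}
Since $F'\le1$, after a translation we have $w^a\propto e^{-u}$ with $\kappa'\le u'(y)/y\le1$. For $y\ge0$, the tail $p=\int_y^\infty w^a$ satisfies
\[
c\,e^{-(1+y)^2/2}\le p\le C\,w^a(y)/(1+y).
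\]
Hence $w^a(y)\ge c\,p\sqrt{\ln(e/p)}$. At the point where the standard Gaussian has tail $p$, its density is at most $Cp\sqrt{\ln(e/p)}$. The same bounds hold for $y\le0$ with left tails. The increasing map that sends the standard Gaussian to $w^a$ therefore has a derivative bounded in terms of $\kappa'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fast}]
Note that $\Gamma\le C$. Steps 1 to 4 show that every smooth positive density satisfies
\begin{equation}\label{eq:key}
H(\psi|\psi_\infty)\le C\big(S(\psi)+E(\psi)\big).
\end{equation}

\emph{Step 1: the actual bias.} Write $b_i=\tilde a_i'+c_i$, where $c_i=\int_\T b_i$ and $\tilde a_i$ is periodic with $\|\tilde a_i\|_\infty\le2\Gamma$. Then $\partial_i\ln(\psi/\nu^{\tilde a})=s_i+c_i$, and we must control $c_i$.

Let $r$ be the density of $X^i$ given $Y$, and put $\rho=\rho^{\tilde a_i}_{h_i}$ and $g=\sqrt{r/\rho}$. By \eqref{eq:score}, $\E[s_i|X^i,Y]=2g'/g-c_i$. Since $\int_\T gg'=0$,
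\[
\E[s_i^2|Y]\ge\int_\T(2g'-c_ig)^2\rho\ge c_i^2\,(\min\rho)\int_\T g^2\ge c_i^2\,\frac{\min\rho}{\max\rho}\ge c_i^2\,e^{-4\Gamma-2L|h_i|}.
\]
By \eqref{eq:mom} and Jensen's inequality, $c_i^2\le C\,\E s_i^2$. With Lemma~\ref{lem:two}, we obtain
\begin{equation}\label{eq:step1}
I(\psi|\nu^{\tilde a})\le CS,\qquad \CC(\tilde a)\le CS .
\end{equation}

\emph{Step 2: a concave bias.} Let $a_i$ be given by Lemma~\ref{lem:flat} for the variable $h_i$. In case (ii), take the same function for all $i$. We have $\|a_i\|_\infty\le C$. By Jensen's inequality,
\[
\E\big[\Lambda_{\tilde a_i}(h_i)-\Lambda_{a_i}(h_i)\big]\ge\E\int(\tilde a_i-a_i)\rho^{a_i}_{h_i}=\int(\tilde a_i-a_i).
\]
It follows that
\begin{equation}\label{eq:step2}
\CC(a)\le\CC(\tilde a)+\sum_i\int(\tilde a_i-a_i)(\psi^i-1)\le C(S+E).
\end{equation}
By \eqref{eq:pyth} and Lemma~\ref{lem:two}, inequality \eqref{eq:key} holds as soon as $w^a$ satisfies an LSI with a uniform constant.

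\emph{Step 3: case (i).} By Lemma~\ref{lem:flat}, the Hessian of $-\ln w^a$ is
\[
\mathrm{Id}-Q\,\mathrm{diag}\big(\Lambda_{a_i}''(h_i)\big)\,Q^T\ge1-\beta\|J\|\bar K\ge\kappa .
\]
Thus $w^a$ satisfies LSI$(\kappa)$.

\emph{Step 4: case (ii).} Let $\delta>0$ be small, and suppose first that $m\ge1/\delta$ and $\CC(a)\le\delta m$. We have
\[
h-\beta\Lambda_a'(h)=\sqrt{\beta/m}\;\E[\mathcal N|Y]+\frac\beta m\sum_ie_i .
\]
Lemmas~\ref{lem:flat} and~\ref{lem:two} give $(1-\beta K)(\E h^2)^{1/2}\le C\sqrt\delta$. By \eqref{eq:mom},
\[
\|a\|_\infty\le\ln\E e^{2L|h|}\le2L\,\E\big[|h|e^{2L|h|}\big]\le C\sqrt\delta .
\]
Consequently $F(h)=h-\beta\Lambda_a'(h)$ and $F_0(h)=h-\beta\Lambda'(h)$ satisfy $|F-F_0|+|F'-F_0'|\le C\sqrt\delta$ on $\R$.

Now $F_0(h)/h\ge\kappa$, and there is $r>0$ such that $F_0'\ge3\kappa/4$ on $[-2r,2r]$. For small $\delta$, the function $F$ therefore has a zero $h_0\in(-r,r)$. It satisfies $F'\ge\kappa/2$ on $[-2r,2r]$, and $F(h)/h\ge3\kappa/4$ outside this interval. Hence $F(h)/(h-h_0)\ge\kappa/2$ everywhere, and Lemma~\ref{lem:1d} gives \eqref{eq:key}.

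Fix such a $\delta$. If $\CC(a)>\delta m$, then $m\le C(S+E)$ by \eqref{eq:step2}. Since $|\ln\psi_\infty|\le Cm$, we get
\[
H(\psi|\psi_\infty)\le I(\psi|1)/(8\pi^2)+Cm\le C(S+m)\le C(S+E).
\]
If $m<1/\delta$, then $\nu^{\tilde a}$ satisfies a uniform LSI by the Holley--Stroock criterion, and \eqref{eq:key} follows from \eqref{eq:pyth} and \eqref{eq:step1}.

\emph{Step 5: conclusion.} For flat initial data, combine \eqref{eq:diss} and \eqref{eq:key}. In general, the heat equation gives $\|\psi_t^i-1\|_1+\|\partial_z\psi^i_t\|_1\le Ce^{-4\pi^2t}$ for $t\ge1$. Thus $H_t=H(\psi_t|\psi_\infty)$ satisfies
\[
H_t'\le-cH_t+Cm\,e^{-4\pi^2t}\qquad(t\ge1).
\]
By Girsanov's theorem, the entropy of $\psi_1$ relative to the heat flow of $\psi_0$ at time $1$ is at most $\Gamma^2m$. The latter density is at most $C^m$. Hence $H_1\le Cm$, and Gr\"onwall's lemma gives the entropy bound. The bound on the biases follows from $\|b_i-(a_i^\infty)'\|_1\le2\Gamma\|\psi_t-\psi_\infty\|_1$.

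Finally, take $\psi=\psi_\infty$. Once normalized, $a_i^\infty$ satisfies the equation of Lemma~\ref{lem:flat}, and $\CC(a^\infty)=0$. In case (ii) these functions coincide, by uniqueness. Steps 3 and 4 give a uniform LSI for $w^{a^\infty}$, and Lemma~\ref{lem:two} transfers it to $\psi_\infty$. The remaining case, (ii) with $m<1/\delta$, is again covered by the Holley--Stroock criterion.
\end{proof}

\section{Obstructions to fast sampling}\label{sec:slow}

\subsection{Loosely coupled coordinates}

In this subsection $W=\sum_{i<j}W_{ij}(x_i,x_j)$ is an arbitrary smooth pair interaction. We set $W_{ji}(z',z)=W_{ij}(z,z')$ and $W_{ii}=0$. After changing the $u_i$, we may assume that each $W_{ij}$ has zero mean in each variable. Let
\[
\omega_{ij}=\|W_{ij}\|_{C^2},\qquad \vartheta=\max_{i,j}\omega_{ij},\qquad D=\max_i\sum_j\omega_{ij}.
\]
Let $\lambda_+$ be the top of the spectrum of the compact self-adjoint operator
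\[
(\mathcal Kg)_i(z)=-\sum_j\int_\T W_{ij}(z,z')g_j(z')\,dz'\qquad\text{on }L^2(\T)^m .
\]

\begin{theorem}\label{th:pair}
Assume that $\lambda_+\ge1$. Every additively biased measure $\nu$ with $\max_i\|\nu^i-1\|_1\le\delta$ satisfies
\[
\min(\gap(\nu),1)\le C\,(\vartheta^{1/3}+\delta),
\]
where $C$ depends only on an upper bound for $D$.
\end{theorem}

What matters is therefore the collective quantity $\lambda_+$. Once it reaches $1$, the bound on the gap even decreases as the individual couplings become weaker.

\begin{proof}
Let $P=\max(1,1/\gap(\nu))$. Let $g$ be a normalized eigenfunction for $\lambda_+$, and put $F(x)=\sum_ig_i(x_i)$. Each $g_i$ has zero mean. Both $|g_i|$ and $|g_i'|$ are bounded by $\gamma_i=\sum_j\omega_{ij}\|g_j\|_2$. The matrix $(\omega_{ij})$ has norm at most $D$, so $\sum_i\gamma_i^2\le D^2$ and $|\nabla F|\le D$.

Let $X\sim\nu=\nu^a$. Given the other coordinates, $X^i$ has density $\rho_i\propto e^{a_i+k_i}$, where $k_i=-\sum_jW_{ij}(\cdot,X^j)$. We have $\E\rho_i=\nu^i$, and the map $k_i\mapsto\rho_i$ is $1$-Lipschitz from $L^\infty$ to $L^1$. The embedding $H^1(\T)\subset L^\infty(\T)$ and the Poincar\'e inequality give
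\[
\E\|k_i-\E k_i\|_\infty^2\le C\int_\T\big(\Var k_i(z)+\Var k_i'(z)\big)dz\le CP\sum_j\omega_{ij}^2\le CP\vartheta .
\]
Comparing $\rho_i$ with an independent copy, we see that $\eta_i=\|\rho_i-1\|_1$ satisfies $\E\eta_i^2\le\eta^2:=C(P\vartheta+\delta^2)$.

Put $\mu_i=\int g_i\rho_i$ and $G=\sum_i\mu_i-\lambda_+F$. Conditioning on all coordinates but the $i$-th gives $\Cov(g_i(X^i),F)=\E\Var_{\rho_i}g_i+\Cov(\mu_i,F)$. Summing over $i$,
\begin{equation}\label{eq:var}
\sum_i\E\Var_{\rho_i}g_i=(1-\lambda_+)\Var F-\Cov(G,F)\le PD\,\big(\E|\nabla G|^2\big)^{1/2}.
\end{equation}
Now $\partial_j\mu_i=-\Cov_{\rho_i}\big(g_i,\partial_2W_{ij}(\cdot,x_j)\big)$. If each $\rho_i$ is replaced by $1$, the sum of these terms over $i$ is $\lambda_+g_j'(x_j)$, by the eigenvalue equation. Hence $|\partial_jG|\le3\sum_i\omega_{ij}\gamma_i\eta_i$ and $\E|\nabla G|^2\le9D^4\eta^2$.

Similarly, the left-hand side of \eqref{eq:var} is at least $1-3D^2\eta$. We conclude that $1\le CP\eta\le C(P^{3/2}\vartheta^{1/2}+P\delta)$, which is the claim.
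\end{proof}

\subsection{The stationary state for many coordinates}

For the rest of Section~\ref{sec:slow}, we consider the mean-field interaction $W_0$ and its perturbations. For a probability measure $w$ on $[-\beta L,\beta L]$, let
\[
p_w(z)=\int e^{h\varphi(z)-h^2/(2\beta)}\,w(dh).
\]
By compactness, $\int_\T\ln p_w$ has a maximizer $w_*$. Set
\[
a_*=-\ln p_{w_*},\qquad \Lambda_*=\Lambda_{a_*},\qquad\rho_h=\rho_h^{a_*},\qquad f(h)=\frac{h^2}{2\beta}-\Lambda_*(h).
\]
This is a maximum likelihood problem for mixtures, and we recall the classical optimality argument \cite{Li,Ro}.

Differentiating in the direction $\delta_h-w_*$ gives $f(h)\ge0$ for $|h|\le\beta L$. Outside this interval $f'(h)$ has the sign of $h$, so $f\ge0$ on $\R$. Since $\int e^{-f}dw_*=1$, the function $f$ vanishes on the support of $w_*$. It is analytic and tends to infinity, so it has finitely many critical points. Therefore
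\begin{equation}\label{eq:wstar}
w_*=\sum_{j=1}^Nw_j\delta_{h_j},\qquad f(h_j)=0,\qquad h_j=\beta\int\varphi\rho_{h_j},\qquad\sum_jw_j\rho_{h_j}\equiv1 ,
\end{equation}
where from now on $h_1,\dots,h_N$ denote the atoms of $w_*$. If $N=1$, then $\rho_{h_1}\equiv1$, so that $h_1=0$, $a_*=0$, and $f$ equals $f_0(h):=h^2/(2\beta)-\Lambda(h)$.

Let $\nu_*=Z_m^{-1}\exp(-W_0+\sum_ia_*(x_i))$. Under $\nu_*$, the auxiliary variable $h$ has density proportional to $e^{-mf}$, and $Z_m=\sqrt{m/(2\pi\beta)}\int e^{-mf}\le C\sqrt m$. The inequality $M^2\ge2hM-h^2$ gives $\nu_*\ge Z_m^{-1}e^{-mf(h)}\rho_h^{\otimes m}$ for every $h\in\R$. For $m\ge2$ and any density $\rho$ on $\T$, it follows that
\begin{equation}\label{eq:prod}
H(\rho^{\otimes m}|\nu_*)\le m\big(H(\rho|\rho_h)+f(h)\big)+C\ln m .
\end{equation}

Suppose that $W=W_0+R$. Then $\ln(\psi_\infty/\nu_*)+R$ is additive. For flat densities $\psi$ and $\bar\psi$, we deduce that
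\begin{equation}\label{eq:comp}
H(\psi|\psi_\infty)\le H(\bar\psi|\psi_\infty)\quad\Longrightarrow\quad H(\psi|\nu_*)\le H(\bar\psi|\nu_*)+\osc R .
\end{equation}
Take $\psi=\psi_\infty$ and $\bar\psi=\sum_jw_j\rho_{h_j}^{\otimes m}$, which is flat by \eqref{eq:wstar}. By \eqref{eq:prod} and the convexity of the entropy,
\begin{equation}\label{eq:near}
H(\psi_\infty|\nu_*)\le C\ln m+\osc R .
\end{equation}

\begin{lemma}\label{lem:rigid}
Along a sequence $m\to\infty$, let $\psi=\psi_{(m)}$ be flat densities with $H(\psi|\nu_*)=o(m)$. Then the law of $M$ under $\psi$ converges weakly to $w_*$, and
\[
\frac1m\sum_i\big\|\E_\psi[\partial_iW_0|x_i]-a_*'\big\|_2^2\to0 .
\]
\end{lemma}

\begin{proof}
We apply \eqref{eq:chain} for $W_0$, with $a_i=a_*$. Both terms on its right-hand side are $o(m)$. Under $\nu_*$, the variable $h$ lies outside a given neighborhood of the finite set $\{f=0\}$ with probability at most $e^{-cm}$. By the inequality $w(A)\ln(1/w^a(A))\le H(w|w^a)+\ln2$, the same event has probability $o(1)$ under $\psi$. Every limit point $\bar w$ of the law of $h$ is thus carried by $\{f=0\}$.

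Let $\gamma_i$ be the joint law of $(h,X^i)$, and let $\gamma=\mathrm{Law}(h)(dh)\,\rho_h(z)dz$. Since $\CC(a_*)=o(m)$, we have $m^{-1}\sum_i\|\gamma_i-\gamma\|_1\to0$. Flatness then gives $\int\rho_h\,\bar w(dh)\equiv1$. The functions $e^{h\varphi}$ are linearly independent for distinct $h$, so $\bar w=w_*$. As $h-M\to0$ in $L^2$, the first claim follows.

Next, $\E_\psi[\partial_iW_0|x_i=z]=-\varphi'(z)\int h\,\gamma_i(dh,z)$. Since $h$ is bounded in $L^2$, these functions converge in $L^1(\T)$, on average over $i$, to $-\varphi'\sum_jw_jh_j\rho_{h_j}=a_*'$. They are uniformly bounded, so the convergence also holds in $L^2$.
\end{proof}

We also need an exit estimate. Let $X$ be a diffusion on $\T^m$ with noise $\sqrt2\,dB$ and with drift components bounded by $C$. For a finite set $A\subset\R$ and $r>0$,
\begin{equation}\label{eq:exit}
\P\Big(\sup_{t\le T}\dist(M(X_t),A)\ge r\Big)\le C_{A,r}(1+T)\sup_{t\le T}\P\big(\dist(M(X_t),A)\ge r/2\big).
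\end{equation}
To see this, take a smooth $\chi:\R\to[0,1]$ equal to $0$ within distance $r/2$ of $A$, and to $1$ at distance $r$ or more. The drift of $\chi(M(X_t))$ is bounded uniformly in $m$, and it vanishes when $\dist(M,A)<r/2$. It\^o's formula, stopped at the exit time, gives \eqref{eq:exit}.

\begin{proposition}\label{prop:phases}
Let $W=W_0$ and $\beta_c=\inf_{h\ne0}h^2/(2\Lambda(h))$. As $m\to\infty$, the following statements hold.
\begin{itemize}
\item[(a)] The law of $M$ under $\psi_\infty$ converges to $w_*$. The number $N$ of its atoms is at least $2$ if and only if $\beta>\beta_c$, and $N^2\ge\beta(\osc\varphi)^3/(12\|\varphi'\|_\infty)$.
\item[(b)] $\lim\E_{\psi_\infty}\big[m^{-1}\sum_i(\varphi(X^i)-M/\beta)^2\big]\le1/\beta$.
\item[(c)] For each $r>0$ there is $c>0$ such that, for large $m$, the stationary process \eqref{eq:gabf} satisfies $\P\big(\sup_{t\le e^{cm}}|M(X_t)-M(X_0)|>2r\big)\le e^{-cm}$.
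\end{itemize}
\end{proposition}

For $\beta>\beta_c$, the bias thus tunes the system to a coexistence of $N$ phases, without any symmetry assumption on $\varphi$. The histograms are flat only as an average over these phases. A single trajectory stays in one phase for an exponentially long time, and the values $\varphi(X^i)$ stay within $\beta^{-1/2}$ of a frozen value, in mean square.

With $y=h/\beta$, the problem that defines $w_*$ is the dual form of Shannon's rate--distortion problem. The source is $\varphi(Z)$, with $Z$ uniform on $\T$, and the distortion is the squared error. The phases are the optimal reproduction points studied in \cite{Ro}. The role of mixtures of product measures in optimal transport with infinitely many marginals is also known \cite{CFP}.

\begin{proof}
The convergence in (a) follows from \eqref{eq:near} and Lemma~\ref{lem:rigid}. If $N=1$, then $f_0=f\ge0$, which means that $\beta\le\beta_c$. Conversely, suppose that $f_0\ge0$. Then $\int p_w=\int e^{-f_0}dw\le1$, so $\int\ln p_w\le0$, with equality only if $p_w\equiv1$. Since $p_{\delta_0}\equiv1$, linear independence gives $w_*=\delta_0$.

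By flatness and \eqref{eq:wstar}, the limit in (b) is $\sigma^2-\sum_jw_j(h_j/\beta)^2=\sum_jw_j\Var_{\rho_{h_j}}\varphi$. It is at most $1/\beta$ because $f''(h_j)\ge0$. On the other hand, it is at least
\[
\int_\T\min_j(\varphi-h_j/\beta)^2\ge\frac1{\|\varphi'\|_\infty}\int_{\min\varphi}^{\max\varphi}\min_j(t-h_j/\beta)^2dt\ge\frac{(\osc\varphi)^3}{12\|\varphi'\|_\infty N^2}.
\]
This completes the proof of (a) and (b).

By symmetry, we may take all the $a_i^\infty$ equal. Lemma~\ref{lem:rigid} shows that $\osc(a_i^\infty-a_*)\to0$, so $\psi_\infty\le e^{o(m)}\nu_*$. Let $A=\{f=0\}$. Under $\nu_*$, the variable $h$ has density proportional to $e^{-mf}$, and $h-M$ is Gaussian with variance $\beta/m$. Hence $\dist(M,A)\ge r/2$ has exponentially small probability under $\nu_*$, and therefore under $\psi_\infty$. We may assume that the $r$-neighborhoods of the points of $A$ are disjoint. Then (c) follows from \eqref{eq:exit} and the continuity of the paths.
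\end{proof}

\subsection{Exponential slowdown}

\begin{theorem}\label{th:slow}
Assume that $\beta K>1$, and let $\Gamma_0\ge0$. There are $\varepsilon,\delta,c,m_0>0$, depending only on $(\varphi,\beta,\Gamma_0)$, with the following property. Let $m\ge m_0$ and $W=W_0+R$, where $R$ is smooth and satisfies $\max_i|\partial_iR|\le\Gamma_0$ and $|\nabla R|^2\le\varepsilon m$ on $\T^m$. Then:
\begin{itemize}
\item[(a)] Every additively biased measure $\nu$ with $m^{-1}\sum_i\|\nu^i-1\|_1\le\delta$ satisfies $\gap(\nu)\le e^{-cm}$.
\item[(b)] There is a smooth positive flat $\psi_0$ such that the solution of \eqref{eq:gabf} satisfies $\|\psi_t-\psi_\infty\|_1\ge\delta$ for all $t\le e^{cm}$.
\end{itemize}
\end{theorem}

Part (a) applies in particular to $\psi_\infty$. It allows biases of any size, depending on $i$ and on $m$. Part (b) shows that adapting the bias in time does not rescue \eqref{eq:gabf}. All the histograms are exactly flat at all times in (b), so they give no warning of the error.

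We use twice the following remark. Since $\beta K>1$, there is $h\neq0$ with $f_0'(h)/h<0$. As $f_0$ tends to infinity, \emph{$f_0$ has a local minimizer different from $0$}. Note also that $\osc R\le\sqrt\varepsilon\,m$.

\begin{proof}[Proof of Theorem~\ref{th:slow}(a)]
Suppose that the claim fails. Along a sequence $m\to\infty$, we then have $\osc R=o(m)$, $m^{-1}\sum_i\|\nu^i-1\|_1\to0$ and $\gap(\nu)\ge e^{-o(m)}$. Let $a_i$ be the biases of $\nu$, normalized by $\int e^{a_i}=1$. In this proof, $\nu^a$ denotes the measure with the same biases and with interaction $W_0$. Then $\gap(\nu^a)\ge e^{-o(m)}$ and $H(\nu|\nu^a)=o(m)$.

Under $\nu^a$, the density of $h$ is proportional to $e^{-mf_m}$, where
\[
f_m(h)=\frac{h^2}{2\beta}-\Lambda_m(h),\qquad \Lambda_m=\frac1m\sum_i\Lambda_{a_i}.
\]
On the strip $L|\mathrm{Im}\,h|<\pi/2$, the integral $\int e^{a_i+h\varphi}$ has real part at least $e^{-L|h|}\cos(L\,\mathrm{Im}\,h)$ and modulus at most $e^{L|h|}$. By Montel's theorem, along a subsequence $\Lambda_m$ converges locally uniformly to a holomorphic function $\Lambda_\infty$. On $\R$ we have $|\Lambda_m'|\le L$. The limit $f_\infty$ of $f_m$ is therefore analytic, tends to infinity, and has finitely many critical points. We normalize it by $\min f_\infty=0$.

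\emph{Case 1: $f_\infty$ has two local minimizers $h_-<h_+$.} Let $\bar h$ maximize $f_\infty$ on $[h_-,h_+]$, so that $f_\infty(\bar h)>f_\infty(h_\pm)$. Put $\zeta=\sqrt{m/\beta}\,(M-\bar h)$ and $F=\int_{-\infty}^\zeta\gamma$, where $\gamma$ is the standard Gaussian density. Under $\nu^a$, the density of $h$ at $\bar h$ is $\sqrt{m/\beta}\,\E\gamma(\zeta)$. By Laplace's method,
\[
\E|\nabla F|^2+\P(|\zeta|\le1)\le C\,\E\gamma(\zeta)\le e^{-mf_\infty(\bar h)+o(m)} .
\]
Given $h$, the variable $M$ has mean $\beta\Lambda_m'(h)$ and variance $O(1/m)$. Since $\beta\Lambda_\infty'(h_\pm)=h_\pm$, we have $\P(\pm\zeta>1\,|\,h)\ge1/2$ for $h$ near $h_\pm$ and $m$ large. Hence $\P(\pm\zeta>1)\ge e^{-mf_\infty(h_\pm)-o(m)}$. One of these two probabilities is at least $1/3$, so
\[
\Var F\ge c\,\P(\zeta>1)\,\P(\zeta<-1)\ge e^{-m\max f_\infty(h_\pm)-o(m)}.
\]
Thus $\gap(\nu^a)\le e^{-cm}$, a contradiction.

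\emph{Case 2: $f_\infty$ has only one local minimizer $h_0$.} Apply \eqref{eq:chain} with $\psi=\nu$. As in Lemma~\ref{lem:rigid}, $h\to h_0$ in probability and $m^{-1}\sum_i\|\nu^i-\E\rho_h^{a_i}\|_1\to0$. Since $\|\rho^{a_i}_h-\rho^{a_i}_{h_0}\|_1\le\min(2,L|h-h_0|)$, we obtain $m^{-1}\sum_i\|\rho^{a_i}_{h_0}-1\|_1\to0$. For each $k\in\R$, it follows that
\[
\Lambda_\infty(h_0+k)-\Lambda_\infty(h_0)=\lim\frac1m\sum_i\ln\int e^{k\varphi}\rho^{a_i}_{h_0}=\Lambda(k).
\]
Then $h_0=\beta\Lambda_\infty'(h_0)=\beta\Lambda'(0)=0$, and $f_\infty-f_0$ is constant. So $0$ is the only local minimizer of $f_0$, which contradicts the remark above.
\end{proof}

For part (b), we show that a well of $f$ remains a trap under any time-dependent perturbation that is small on average.

\begin{lemma}\label{lem:trap}
Let $\hat h\in\R$ and $r>0$ be such that $f'(\hat h)=0$ and $(h-\hat h)f'(h)>0$ for $0<|h-\hat h|\le2r$. Put $\hat\rho=\rho_{\hat h}$, and let $\Gamma_1>0$. There are $\eta,c>0$ such that the following holds for large $m$. Let
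\[
dX^i_t=\big(M(X_t)\varphi'(X^i_t)+a_*'(X_t^i)+d_i(t,X_t)\big)dt+\sqrt2\,dB_t^i,\qquad X_0\sim\rho^{\otimes m},
\]
where $d$ and $\rho$ are smooth and $0<\rho\le(1+\eta)\hat\rho$. Assume that $|d_i|\le\Gamma_1$ and that, for all $t$ and $x$,
\[
|d(t,x)|^2\le\eta m+\sum_ig_i(t,x_i),\qquad\text{with}\quad0\le g_i\le\Gamma_1,\quad\sum_i\int_\T g_i(t,\cdot)\le\eta m .
\]
Then $\P\big(\sup_{t\le e^{cm}}|M(X_t)-\hat h|\ge r\big)\le e^{-cm}$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the other wells.} Choose a smooth non-decreasing $\theta$ such that $\theta(h)=h$ for $|h-\hat h|\le r$ and $|\theta(h)-\hat h|\le\min(|h-\hat h|,2r)$ for all $h$. Replace $M$ by $\theta(M)$ in the drift. This does not change the process before the exit time, so we work with the modified process. Its drift is $\nabla\ln\tilde\nu+d$, where
\[
\tilde\nu=\tilde Z^{-1}e^{m\Psi(M)}\hat\rho^{\otimes m},\qquad\Psi(h)=\frac1\beta\int_{\hat h}^h(\theta-\hat h)\ge0 .
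\]
By the choice of $r$, the function $G(h)=h-\beta\Lambda_*'(\theta(h))$ has the sign of $h-\hat h$, and it vanishes only at $\hat h$.

Let $\mathcal I$ be the Cram\'er rate function of $M$ under $\hat\rho^{\otimes m}$. In the interior of its domain, $\mathcal I'(h)=(k-\hat h)/\beta$, where $k$ solves $\beta\Lambda_*'(k)=h$. Thus $(\mathcal I-\Psi)'(h)=(k-\theta(h))/\beta$ has the sign of $G(h)$. So $\mathcal I-\Psi$ has a unique minimum, equal to $0$, at $\hat h$. By the theorems of Cram\'er and Varadhan \cite{DZ}, there is $c_1>0$ such that, for large $m$,
\begin{equation}\label{eq:ld}
\ln\tilde Z=o(m),\qquad\tilde\nu\big(|M-\hat h|\ge r/2\big)\le e^{-4c_1m}.
\end{equation}

\emph{Step 2: an integration by parts.} The following argument is in the spirit of Stein's method for mean-field models \cite{Ch}. Define the smooth periodic function
\[
\zeta(k,z)=\frac1{\rho_k(z)}\int_0^z\big(\varphi-\Lambda_*'(k)\big)\rho_k ,
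\]
and the vector field $v_i=G(M)\,\zeta(\theta(M),x_i)$. Each derivative that falls on $M$ produces a factor $O(1/m)$. Hence
\[
\frac{\dv(\tilde\nu v)}{\tilde\nu}=G(M)\sum_i\big(\varphi(x_i)-\Lambda_*'(\theta(M))\big)+O(1)=\frac m\beta\,G(M)^2+O(1).
\]
We integrate this against a smooth positive density $\tau$ and use $|v|\le C\sqrt m\,|G(M)|$. This gives
\begin{equation}\label{eq:stein}
\int G(M)^2\,\tau\le\frac Cm\big(1+I(\tau|\tilde\nu)\big).
\end{equation}

\emph{Step 3: a static estimate.} We claim that, for $\eta$ small and $m$ large, at any time $t$,
\begin{equation}\label{eq:claim}
I(\tau|\tilde\nu)\le4\int|d|^2\tau\quad\Longrightarrow\quad H(\tau|\tilde\nu)\le c_1m .
\end{equation}
It suffices to consider sequences with $\eta\to0$ and $m\to\infty$ that satisfy the left-hand inequality, and to show that $H(\tau|\tilde\nu)=o(m)$.

Since $|d|^2\le Cm$ and $|\nabla\ln\tilde\nu|^2\le Cm$, we have $I(\tau|1)\le Cm$, and so $H(\tau|1)\le Cm$. For each $k>0$, the variational formula for the entropy gives
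\[
k\int\sum_ig_i\,\tau\le H(\tau|1)+\sum_i\ln\int_\T e^{kg_i}\le Cm+ke^{k\Gamma_1}\eta m .
\]
As $k$ is arbitrary, $\int|d|^2\tau=o(m)$, and hence $I(\tau|\tilde\nu)=o(m)$. By \eqref{eq:stein} and the properties of $G$, we get $\int|M-\hat h|^2\tau\to0$. Therefore
\[
I(\tau|\hat\rho^{\otimes m})\le2I(\tau|\tilde\nu)+Cm\int|M-\hat h|^2\tau=o(m).
\]
The LSI for the product measure gives $H(\tau|\hat\rho^{\otimes m})=o(m)$. Since $\Psi\ge0$, we conclude that $H(\tau|\tilde\nu)\le H(\tau|\hat\rho^{\otimes m})+\ln\tilde Z=o(m)$.

\emph{Step 4: propagation in time.} Let $q_t$ be the density of $X_t$ with respect to $\tilde\nu$, and let $n(t)=\int q_t^2\,\tilde\nu$. Then $n(0)\le(1+\eta)^m\tilde Z\le e^{c_1m}$, and
\[
n'(t)=-2\int|\nabla q_t|^2\,\tilde\nu+2\int q_t\,d\cdot\nabla q_t\;\tilde\nu .
\]
If $n'(t)\ge0$, then $\int|\nabla q_t|^2\tilde\nu\le\int|d|^2q_t^2\,\tilde\nu$. In that case $\tau=q_t^2\tilde\nu/n(t)$ satisfies the left-hand inequality in \eqref{eq:claim}. Jensen's inequality gives $\int\tau\ln q_t\ge-\ln\int\tau/q_t=\ln n(t)$, so that
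\[
\ln n(t)\le H(\tau|\tilde\nu)\le c_1m .
\]
Thus $n$ is decreasing whenever it exceeds $e^{c_1m}$, and so $n(t)\le e^{c_1m}$ for all $t$. By \eqref{eq:ld} and the Cauchy--Schwarz inequality, $\P(|M(X_t)-\hat h|\ge r/2)\le e^{-3c_1m/2}$ for all $t$. The lemma follows from \eqref{eq:exit}, with $c=c_1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:slow}(b)]
The function $f$ has a local minimizer $\hat h$ such that $\hat w:=w_*(\{\hat h\})<1$. Indeed, if $N\ge2$ any atom will do. If $N=1$, then $f=f_0$ and $w_*=\delta_0$, and we use the remark above. By analyticity, some $r>0$ satisfies the hypothesis of Lemma~\ref{lem:trap}. The interval $[\hat h-r,\hat h+r]$ then contains no atom of $w_*$ other than possibly $\hat h$.

We construct a flat density that gives too much mass to this well. For small $p>0$ and $h\in\{h_1,\dots,h_N\}\cup\{\hat h\}$, set
\[
q_h=w_*(\{h\})\,\rho_h\,(1-p\hat\rho)+p\,\hat\rho\,\mathbf 1_{h=\hat h},\qquad \alpha_h=\int_\T q_h,\qquad\psi_0=\sum_h\alpha_h\,(q_h/\alpha_h)^{\otimes m}.
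\]
By \eqref{eq:wstar}, $\sum_hq_h\equiv1$, so $\psi_0$ is flat. Also $\hat w\hat\rho<1$ everywhere, so
\[
\delta':=\alpha_{\hat h}-\hat w=p\int\hat\rho\,(1-\hat w\hat\rho)>0 .
\]
We have $q_h/\alpha_h=\rho_h(1+O(p))$. Moreover $f(h)=0$, except possibly when $h=\hat h$ and $\hat w=0$, in which case $\alpha_h=p$. By \eqref{eq:prod}, it follows that $H(\psi_0|\nu_*)\le Cpm+C\ln m$.

The solution $\psi_t$ is flat, and $H(\psi_t|\psi_\infty)$ is non-increasing by \eqref{eq:diss}. Thus \eqref{eq:comp} gives, for all $t\ge0$,
\begin{equation}\label{eq:allt}
H(\psi_t|\nu_*)\le(Cp+\sqrt\varepsilon)\,m+C\ln m .
\end{equation}

Regard now $b$ as a given function of $(t,z)$. Then \eqref{eq:gabf} is the equation of Lemma~\ref{lem:trap} with $d_i=b_i-a_*'-\partial_iR$. We have $|d|^2\le2\varepsilon m+\sum_ig_i$, where $g_i=2(b_i-a_*')^2$. Both $d_i$ and $g_i$ are bounded by a constant $\Gamma_1$ that depends only on $(\varphi,\beta,\Gamma_0)$. By flatness and Jensen's inequality,
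\[
\sum_i\int_\T g_i\le4\sum_i\big\|\E_{\psi_t}[\partial_iW_0|x_i]-a_*'\big\|_2^2+4\varepsilon m .
\]
Let $\eta$ be given by Lemma~\ref{lem:trap}. By Lemma~\ref{lem:rigid} and \eqref{eq:allt}, the right-hand side is at most $\eta m$ for all $t$, provided that $p$ and $\varepsilon$ are small and $m$ is large. Fix such a $p$, small enough that we also have $q_{\hat h}/\alpha_{\hat h}\le(1+\eta)\hat\rho$.

For given $b$, the Fokker--Planck equation is linear. We may thus apply Lemma~\ref{lem:trap} to the component $h=\hat h$ of $\psi_0$. This yields
\[
\psi_t\big(|M-\hat h|<r\big)\ge(\hat w+\delta')(1-e^{-cm})\qquad\text{for }t\le e^{cm}.
\]
On the other hand, by \eqref{eq:near} and Lemma~\ref{lem:rigid}, we have $\psi_\infty(|M-\hat h|<r)\le\hat w+\delta'/2$ after decreasing $\varepsilon$ and increasing $m_0$. This proves (b), with $\delta\le\delta'/2$.
\end{proof}

\section{Discussion and generalizations}\label{sec:disc}

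\subsection{Comparison with the unbiased dynamics}

The dynamics \eqref{eq:gabf} does not depend on the one-body terms, whereas the unbiased dynamics does. These terms may be what keeps the system in a single phase.

\begin{proposition}\label{prop:nobias}
For any $\varphi$ and $\beta$, there is $A>0$ such that $\mu\propto\exp\big(A\sum_i\varphi(x_i)-W_0\big)$ satisfies an LSI with a constant independent of $m$.
\end{proposition}

\begin{proof}
We have $\mu=\nu^a$ with $a=A\varphi$, and $\Lambda_a(h)=\Lambda(h+A)$. As $k\to+\infty$, the density $\rho^0_k$ concentrates where $\varphi$ is maximal, so $\Lambda''(k)\to0$. For large $A$, the function $F(h)=h-\beta\Lambda'(h+A)$ therefore satisfies $F'\ge1/2$ on $[-2\beta L,2\beta L]$. It has a zero $h_0\in[-\beta L,\beta L]$, and $F(h)/h\ge1/2$ for $|h|\ge2\beta L$. Thus $F(h)/(h-h_0)\ge1/3$ for all $h\ne h_0$. Lemmas~\ref{lem:1d} and~\ref{lem:two} conclude the proof.
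\end{proof}

For this potential and $\beta K>1$, switching on the adaptive bias raises the relaxation time from $O(1)$ to at least $e^{cm}$.

\subsection{Other algorithms and other degrees of freedom}

Theorems~\ref{th:pair} and~\ref{th:slow}(a) do not refer to the way in which the bias is learned. They apply to any scheme whose final bias is additive and makes the one-dimensional histograms nearly flat. Above the threshold, a fast overdamped Langevin sampler with a fixed bias must give up either additivity or flatness.

These two results also apply when the system has further degrees of freedom. It suffices that the free energy of $(x_1,\dots,x_m)$, multiplied by $\beta$, be of the form $\sum_iu_i+W$. Indeed, the biased measure then has marginal $\nu^a$, and its gap is at most $\gap(\nu^a)$, as one sees by testing with functions of $x$ alone.

\subsection{Limits of the analysis}

Theorem~\ref{th:fast} concerns the dynamics with exact conditional expectations and without further degrees of freedom. It does not address the statistical error of a finite sample. Theorem~\ref{th:slow}(b) concerns the worst initial law. The critical case $\beta K=1$ is left open. For a general matrix $J$ and a function $\varphi$ with $\sigma^2<\bar K$, our results do not decide the window $1/\bar K\le\beta\|J\|\le1/\sigma^2$.

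\section{Illustration for coupled torsion angles}\label{sec:ill}

Let $\varphi(z)=\cos2\pi z$, so that $\Lambda=\ln I_0$, where $I_0$ is the modified Bessel function. We first check that
\[
\sigma^2=K=\bar K=1/2 .
\]
The function $v=\Lambda'$ solves $v'=1-v/h-v^2$. Its derivative is even and positive, equals $1/2$ at $0$, and tends to $0$ at infinity. Suppose that $v'$ attained its maximum at some $h>0$. Then $v(h)\le hv'(h)$, and so $v''(h)=(v-hv')/h^2-2vv'<0$, which is impossible. The maximum is therefore attained at $0$.

\begin{corollary}
Let $\varphi(z)=\cos2\pi z$. Let $J_m$ be positive semi-definite matrices with bounded absolute row sums, whose largest entry tends to $0$, and such that $\|J_m\|\to\ell$.
\begin{itemize}
\item[(a)] If $\beta\ell<2$, then the conclusions of Theorem~\ref{th:fast} hold for large $m$, with constants independent of $m$.
\item[(b)] If $\beta\ell>2$, then $\gap(\nu_m)\to0$ for every sequence of additively biased measures such that $\max_i\|\nu_m^i-1\|_1\to0$.
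\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{th:fast}(i). For (b), absorb the diagonal of $J_m$ into the one-body terms. Then $\lambda_+\ge\frac\beta2\big(\|J_m\|-\max_i(J_m)_{ii}\big)\ge1$ for large $m$, and $\vartheta\to0$. Theorem~\ref{th:pair} applies.
\end{proof}

The corollary covers, for instance, positive definite Kac interactions of diverging range on a periodic lattice of any dimension.

The exponential slowdown does not require each coordinate to have many neighbors. Let $\mathsf A$ be the adjacency matrix of a $d$-regular graph on $m$ vertices, and suppose that the eigenvalues of $\mathsf A/d$ on the orthogonal complement of the constants lie in $[-\epsilon,\epsilon]$. Consider
\[
W(x)=-\frac\beta d\sum_{\{i,j\}\ \mathrm{edge}}\cos(2\pi x_i)\cos(2\pi x_j).
\]
If $\beta(1+\epsilon)<2$, then Theorem~\ref{th:fast}(i) applies with $J=\mathsf A/d+\epsilon\,\mathrm{Id}$, and the rate does not depend on $m$.

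If $\beta>2$, we observe that $R=W-W_0$ satisfies $|\partial_iR|\le4\pi\beta$ and $|\nabla R|^2\le(2\pi\beta\epsilon)^2m$. Theorem~\ref{th:slow} therefore applies when $\epsilon$ is small enough in terms of $\beta$. For fixed $d$, a random $d$-regular graph has $\epsilon\le2\sqrt{d-1}/d+o(1)$ with probability tending to one \cite{Fr}. Hence, for each $\beta>2$ and each sufficiently large fixed degree, generalized ABF on such a graph needs a time exponential in the number of torsion angles.

\end{document}
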